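# SHARP REGULARITY THRESHOLDS FOR COMPOSABLE COARSE-TO-FINE GENERATIVE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarse-to-fine generative model advances a coarse state deterministically and samples a fine state from a decoder. If its transitions compose exactly and the decoder is globally Lipschitz in $W_2$, its samples are known to be independent given a class label that evolves deterministically. We determine exactly which Hölder exponents force this structure, in every Wasserstein distance $W_p$ with $1\le p<\infty$ and on arbitrary Polish spaces. For globally $\alpha$-Hölder decoders, the structure is forced if and only if $\alpha>\max(1/\sqrt2,1/p)$. In particular, the quadratic threshold is $1/\sqrt2$, strictly above the exponent $1/2$ of the known counterexample. At the threshold we construct a model on a five-dimensional box, with a linear coarse flow, whose class label is a Brownian motion. When regularity is assumed only on bounded sets, the structure is forced if and only if $\alpha=1$ and $p>1$. Locally Lipschitz models on Euclidean space therefore need no global bound or growth condition.

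## 1 INTRODUCTION

Generative downscaling fills in the fine detail that a coarse simulation leaves undetermined. When reconstruction is repeated along a trajectory, one needs to know whether the detail sampled at one time can influence later samples.

Let $R:X\to C$ map fine states to coarse states, let $(\phi_t)_{t\ge0}$ be a deterministic coarse semigroup, and let the decoder $G(c)$ be a probability law on $X$. The model has transition kernels

$$Q_t(x)=G(\phi_t(Rx)).\tag{1}$$

It *composes exactly* if

$$Q_sQ_t=Q_{s+t},\qquad s,t>0.\tag{2}$$

Anonymous (2026, Theorem 1) classified such models on compact spaces, assuming a regular coarse flow and a $W_2$-Lipschitz decoder. A rollout chooses a class once, the class moves deterministically, and the fine states are independent given that choice. The same paper extends the result to Euclidean space under global Lipschitz and growth bounds. It also gives a $1/2$-Hölder decoder whose class jumps at random. It leaves undecided the exponents between $1/2$ and $1$, as well as decoders that are only locally regular.

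We settle both cases, for every finite Wasserstein order.

| Regularity of $G$ in $W_p$ | Previously known ($p=2$) | The classification is forced exactly when |
|---|---|---|
| Globally $\alpha$-Hölder | True at $\alpha=1$, false at $\alpha=1/2$ | $\alpha>\max(1/\sqrt2,\,1/p)$ |
| $\alpha$-Hölder on bounded sets | False at $\alpha=1/2$ | $\alpha=1$ and $p>1$ |

The value $1/\sqrt2$ arises because the decoder's exponent is used twice. A step of length $h$ displaces the sample by about $h^\alpha$. Decoding the displaced sample changes a later prediction by about $h^{\alpha^2}$. The variances from $1/h$ steps add up to $h^{2\alpha^2-1}$, which vanishes when $\alpha>1/\sqrt2$.

The main difficulty is to show that both losses can occur in one exactly composing model. Theorem 4 achieves this at the critical exponent itself. We encode a Brownian motion in a three-dimensional process that moves more smoothly than the Brownian motion does, and from which it can be read back by a Hölder function.

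On unbounded spaces a second mechanism appears: probability can pass between classes that approach each other at infinity. We show that a Lipschitz bound on bounded sets excludes this, while no smaller exponent does.

## 2 SETTING AND RELATION TO EARLIER RESULTS

Let $(X,d)$ and $(C,d_C)$ be complete separable metric spaces. Fix $1\le p<\infty$ and $0<\alpha\le1$. The decoder takes values in $\mathcal P_p(X)$, the laws with finite $p$th moment. For a kernel $K$, write $Kf(x)=\int f(y)K(x,dy)$ and $\nu K=\int K(x)\,\nu(dx)$. Put $P=Q_0=G\circ R$, which need not be the identity kernel. The rollout $(U_t)$ starts at $U_0=x$ and has transitions $Q_t$.

Throughout, $\phi$ is a jointly continuous semigroup with $\phi_0=\mathrm{Id}$, and its speed is bounded on each bounded set $D\subseteq C$:

$$\sup_{c\in D}d_C(\phi_h(c),c)\le B_Dh,\qquad 0<h\le1.\tag{3}$$

We consider two regularity assumptions.

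- **Global regularity $(\mathrm G_\alpha)$.** The map $R$ is Lipschitz, $\sup_{0\le t\le1}\mathrm{Lip}(\phi_t)<\infty$, and $W_p(G(c),G(c'))\le L\,d_C(c,c')^\alpha$ for all $c,c'$.
- **Regularity on bounded sets $(\mathrm B_\alpha)$.** The same three bounds hold on every bounded set, with constants that may depend arbitrarily on the set.

Neither assumption requires a sample from $G(c)$ to restrict to $c$.

**Related work.** The closest result is that of Anonymous (2026), whose Theorem 1 and Proposition 6 fall under $(\mathrm G_1)$ with $p=2$. We take from that paper the class labels, the derivation of the product formula, and the idea of summing the variances of a martingale of predictions. On compact spaces, sufficiency of our Hölder condition follows by tracking exponents through that martingale. The new ingredients are the localization argument, the estimate on probability escaping through infinity, and the two constructions in Section 4.

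The decomposition of an idempotent kernel into classes goes back to Blackwell (1942); see Fritz et al. (2026) for general versions. Çinlar and Jacod (1981) showed that finite variation forces determinism for continuous strong Markov processes on the line. On a Polish space, a jointly continuous semigroup need not have a càdlàg process (Beznea et al., 2022). Our stopping argument therefore uses only discrete chains.

Our critical model emits a fine state from a hidden Markov label, an intertwining in the sense of Rogers and Pitman (1981). Its construction draws on two geometric ideas: deforming a curve onto a lattice skeleton (Federer and Fleming, 1960), and encoding a point across geometrically separated scales (Assouad, 1983).

## 3 THE TEMPORAL LAW UNDER WEAKER REGULARITY

Following Anonymous (2026), define

$$S=\overline{\bigcup_{x\in X}\operatorname{supp}P(x)},\qquad [u]=\{v\in S:P(v)=P(u)\},\qquad\mathcal M=P(S).$$

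We call $[u]$ the class of $u\in S$, and the law $P(u)\in\mathcal M$ its label. Let $\rho_x$ be the distribution of the label $P(V)$ when $V\sim P(x)$.

**Theorem 1.** *Assume Eqs. (1)–(3) and one of the following:*

*(a) $(\mathrm G_\alpha)$ holds with $\alpha>\max(1/\sqrt2,\,1/p)$;*

*(b) $(\mathrm B_1)$ holds with $p>1$.*

*Then:*

1. *$P^2=P$, $PQ_t=Q_tP=Q_t$, and $Q_t(x,S)=1$ for all $x$ and $t$. For $u\in S$, the law $P(u)$ is carried by $[u]$.*
2. *The set $\mathcal M$ is closed, and $F_t(\mu)=\mu Q_t$ defines a jointly continuous semigroup of maps of $(\mathcal M,W_p)$ into itself. It satisfies $F_0=\mathrm{Id}$ and $Q_t(u)=F_t(P(u))$ for $u\in S$.*
3. *For every $x\in X$ and $0<t_1<\dots<t_n$,*

$$\boxed{\mathrm{Law}_x(U_{t_1},\dots,U_{t_n})=\int_{\mathcal M}\bigotimes_{j=1}^nF_{t_j}(\mu)\,\rho_x(d\mu).}\tag{4}$$

**Remark.** Both cases allow infinite-dimensional state spaces. In Euclidean space, the regularity in (b) holds whenever $R$ is linear, $\phi$ is the flow of a forward complete $C^1$ vector field, and the decoder is a polynomial in $c$ and Gaussian noise. Exact composition is still a separate hypothesis.

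**A criterion on the kernels alone.** The theorem follows from a statement that involves no architecture, moments, or Wasserstein distance.

**Proposition 2.** *Let $(t,x)\mapsto Q_t(x)$ be weakly continuous on $[0,\infty)\times X$, satisfy Eq. (2), and put $P=Q_0$. Suppose that for every bounded $B\subseteq S$ and every bounded Lipschitz $f$, as $h\downarrow0$,*

$$\sup_{u\in B}|Q_hf(u)-Pf(u)|\longrightarrow0,\tag{5}$$

$$\sup_{u\in B}\ \sup_{0\le r\le1}\int\big(Q_rf(y)-Q_rf(u)\big)^2\,Q_h(u,dy)=o(h).\tag{6}$$

*Then the conclusions of Theorem 1 hold with the weak topology on $\mathcal M$. They hold with $W_p$ if $Q$ is jointly continuous in $W_p$.*

Appendix A proves the proposition. Appendix B verifies its hypotheses in cases (a) and (b). The obstruction to continuous trajectories found by Anonymous (2026, Corollary 3) extends to the same range.

**Corollary 3.** *Under the assumptions of Theorem 1, suppose the rollout from $x$ is continuous in probability at $t>0$. Then $F_t(\mu)$ is a point mass for $\rho_x$-almost every $\mu$.*

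*Proof.* By Eq. (4), continuity of $F$, and bounded convergence,

$$0=\lim_{h\downarrow0}\mathbb E_x[1\wedge d(U_{t+h},U_t)]=\int_{\mathcal M}\iint\big(1\wedge d(y,z)\big)\,F_t(\mu)(dy)\,F_t(\mu)(dz)\,\rho_x(d\mu).$$

The inner double integral vanishes only for a point mass. □

## 4 THE EXACT REGULARITY BOUNDARY

For a starting point $u\in S$, Theorem 1 gives $Q_t(u)\in\mathcal M$ and makes the states at distinct positive times independent. Both properties fail in each example below. Write $\mathbb T=\mathbb R/\mathbb Z$.

**A diffusing class at the critical exponent.**

**Theorem 4.** *Let $X=C=[-13,13]^4\times[0,1]$, $R=\mathrm{Id}$, and $\phi_t(z,\lambda)=(z,e^{-t}\lambda)$. There is a decoder with the following properties.*

1. *It is $1/\sqrt2$-Hölder in $W_p$ for every $p<\infty$.*
2. *Its kernels (1) compose exactly.*
3. *Its classes are the level sets of a continuous map $\Theta:S\to\mathbb T$. From every $u\in S$, the process $\Theta(U_t)$ has the finite-dimensional laws of Brownian motion on $\mathbb T$.*

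Appending fine coordinates that $R$ discards turns the restriction into a proper linear projection without affecting these properties. The proof, in Appendix D, rests on the following lifting result from Appendix C.

**Proposition 5.** *Let $1/2<\gamma<1$. There are a compact set $K\subseteq[-6,6]^3$, a $1/(2\gamma)$-Hölder map $H:K\to\mathbb T$, a Brownian motion $\beta$ with respect to some filtration, and a continuous adapted $K$-valued process $\xi$ such that*

$$H(\xi_t)=\beta_t\bmod1,\qquad \sup_{t\ge0}\|\xi_{t+h}-\xi_t\|_{L^p}\le C_ph^\gamma\tag{7}$$

*for all $h>0$ and all $p<\infty$.*

The two exponents multiply to exactly $1/2$, with no logarithmic loss. This is what allows Theorem 4 to reach the endpoint.

**A change of class through infinity.** The next example, constructed in Appendix E, shows that case (b) has no Hölder analogue.

**Proposition 6.** *There is an exactly composing model, with $X\subset\mathbb R^2$ and $C\subset\mathbb R^3$ closed, that satisfies Eq. (3) and $(\mathrm B_\alpha)$ for every $\alpha<1$ and every $p<\infty$, but has $Q_t(u)\notin\mathcal M$ for some $u\in S$ and all $t>0$.*

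**Corollary 7.** *Fix $0<\alpha\le1$ and $1\le p<\infty$, and consider models satisfying Eqs. (1)–(3).*

1. *The classification holds for every model satisfying $(\mathrm G_\alpha)$ if and only if $\alpha>\max(1/\sqrt2,1/p)$. The threshold is the same if only compact Euclidean state spaces are allowed.*
2. *It holds for every model satisfying $(\mathrm B_\alpha)$ if and only if $\alpha=1$ and $p>1$.*

*Proof.* Theorem 1 gives sufficiency. On a bounded space, a Hölder bound implies the bounds with smaller exponents. Theorem 4 therefore covers $\alpha\le1/\sqrt2$.

For $\alpha\le1/p$, use the compact two-state model of Anonymous (2026, Proposition 4 and Appendix D). There $C=[-1,1]\times[0,1]$, $\phi_t(a,r)=(a,e^{-t}r)$, and $R$ drops a third coordinate. The decoder $G(a,r)$ is the law of $(A,1,0)$ for a random sign $A$ with mean $ra$. This model composes exactly, and its class flips at rate $1/2$. Moving the excess mass between its two atoms gives

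$$W_p^p\big(G(a,r),G(a',r')\big)=2^{p-1}|ra-r'a'|,$$

so its decoder is $1/p$-Hölder in $W_p$. This proves part 1 and covers $\alpha=p=1$ in part 2. Proposition 6 covers $\alpha<1$ in part 2. □

## 5 CONCLUSION AND LIMITATIONS

The restriction to conditionally independent samples survives a substantial loss of decoder regularity. In $W_2$, it holds for every global Hölder exponent above $1/\sqrt2$ and for every model that is Lipschitz on bounded sets. Neither range of exponents can be enlarged.

We have assumed exact composition throughout. The counterexamples are mathematical constructions, and we make no claim that training would produce them. We do not determine the threshold in $W_\infty$, or the smallest dimension in which a counterexample with exponent $1/\sqrt2$ exists.

## A PROOF OF THE KERNEL CRITERION

We prove Proposition 2. Steps 1, 2, and 5 adapt arguments of Anonymous (2026, Appendices A and B). Steps 3 and 4 remove the need for global estimates. Fix a countable family $(f_j)$ of bounded Lipschitz functions whose integrals determine probability measures on $X$.

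**Step 1: composition at time zero.** For bounded continuous $f$, the function $Q_tf$ is bounded and continuous. Hence $Q_hQ_tf\to PQ_tf$ pointwise as $h\downarrow0$. Bounded convergence gives $Q_tQ_hf\to Q_tPf$. Both expressions equal $Q_{t+h}f$, which tends to $Q_tf$. Thus $PQ_t=Q_tP=Q_t$, and letting $t\downarrow0$ gives $P^2=P$.

Since $P(x,S)=1$ for every $x$, the identity $Q_t=Q_tP$ gives $Q_t(x,S)=1$. The identity $Q_t(u)=P(u)Q_t$ shows that $Q_t$ is constant on each class.

**Step 2: the classes and their labels.** Let $g=Pf_j$, so that $Pg=g$. The function

$$u\longmapsto\operatorname{Var}_{P(u)}g=P(g^2)(u)-g(u)^2$$

is continuous and nonnegative. Its integral against every $P(x)$ is zero because $P^2=P$. It therefore vanishes on $S$. For $u\in S$ and $P(u)$-almost every $v$, we obtain $Pf_j(v)=Pf_j(u)$ for all $j$. This says that $P(u)$ is carried by $[u]$, and proves part 1.

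We record two consequences. First, let $\psi,\chi\ge0$ be measurable, with $\psi$ constant on classes. Then $P(\psi\chi)=\psi\,P\chi$ on $S$. Since $Q_h=Q_hP$,

$$Q_h(\psi\chi)=Q_h(\psi\,P\chi).\tag{8}$$

Second, $\mathcal M$ is weakly closed. Let $d_{\rm BL}$ be the bounded-Lipschitz metric, and suppose that $\mu_n\in\mathcal M$ converges weakly to $\mu$. Then

$$\int d_{\rm BL}(P(v),\mu)\,\mu_n(dv)=d_{\rm BL}(\mu_n,\mu)\longrightarrow0.$$

The integrand is bounded and continuous, so $P(v)=\mu$ for $\mu$-almost every $v$. Hence $\mu=\mu P$ is carried by $S$, and $\mu\in\mathcal M$.

**Step 3: the class is deterministic for a short time.** Fix $u\in S$. Choose a Lipschitz function $\chi:X\to[0,1]$ with bounded support and $P\chi(u)\ge7/8$. Put

$$O=\{v\in S:P\chi(v)>0\}.$$

By Step 2, the class of each $v\in O$ meets the bounded set $S\cap\operatorname{supp}\chi$. The quantities in Eqs. (5) and (6) depend on the starting state only through its class. Both limits are therefore uniform on $O$, even if $O$ is unbounded. Choose $\tau\in(0,1]$ such that

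$$|Q_r\chi-P\chi|\le1/8\quad\text{on }O,\qquad0\le r\le\tau.\tag{9}$$

Fix $0<t\le\tau$ and put $h=t/n$. Let $Y_0=u,Y_1,\dots,Y_n$ be a Markov chain with kernel $Q_h$. Let $\sigma$ be the first index with $P\chi(Y_k)\le1/2$, or $\infty$ if there is none.

For bounded Lipschitz $f$, Step 1 shows that $M_k^f=Q_{t-kh}f(Y_k)$ is a martingale. Before $\sigma$ the chain lies in $O$, so Eq. (6) bounds each conditional variance by the same $o(h)$. Orthogonality of martingale increments gives

$$\mathbb E\big(M^f_{\sigma\wedge n}-M^f_0\big)^2\le n\cdot o(t/n)\longrightarrow0.\tag{10}$$

We claim that $\Pr(\sigma\le n)\to0$. There are two ways to stop.

- If $Y_\sigma\notin O$, then $P\chi$ drops by more than $1/2$ in one step from a state in $O$. By Eq. (6) with $r=0$, Chebyshev's inequality, and a union bound, this has probability at most $4n\cdot o(t/n)$.
- If $Y_\sigma\in O$, then Eq. (9) gives $M^\chi_\sigma\le5/8$ and $M_0^\chi\ge3/4$. The probability of this event tends to zero by Eq. (10).

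The claim and Eq. (10) show that $Pf(Y_n)\to Q_tf(u)$ in probability. But $Y_n$ has law $Q_t(u)$ for every $n$. Taking $f=f_j$ for all $j$, we find that $P(v)=Q_t(u)$ for $Q_t(u)$-almost every $v$. Since $Q_t(u,S)=1$, it follows that $Q_t(u)\in\mathcal M$ for all $t\le\tau$.

**Step 4: continuation to all times.** For $u\in S$, put

$$t_*=\sup\{t:Q_s(u)\in\mathcal M\text{ for all }0\le s\le t\}.$$

Suppose that $t_*<\infty$. Continuity in time and closedness of $\mathcal M$ give $Q_{t_*}(u)=P(v)$ for some $v\in S$. Then $Q_{t_*+t}(u)=P(v)Q_t=Q_t(v)$. By Step 3 this law lies in $\mathcal M$ for small $t$, a contradiction. Hence $t_*=\infty$.

**Step 5: the flow and the joint laws.** By Steps 1 and 4, the maps $F_t(\mu)=\mu Q_t$ form a semigroup on $\mathcal M$, with $F_0=\mathrm{Id}$ and $F_t(P(u))=Q_t(u)$.

To prove continuity, let $t_n\to t$ and $\mu_n\to\mu$ weakly in $\mathcal M$. Pick $v\in\operatorname{supp}\mu$. The portmanteau theorem provides $v_n\in\operatorname{supp}\mu_n$ with $v_n\to v$. Classes are closed, so $P(v_n)=\mu_n$ and $P(v)=\mu$. Therefore

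$$F_{t_n}(\mu_n)=Q_{t_n}(v_n)\longrightarrow Q_t(v)=F_t(\mu).$$

This convergence holds in $W_p$ whenever $Q$ is jointly continuous in $W_p$. Part 2 follows.

Finally, start from $v\in S$ with label $\mu$. The state $U_{t_j}$ has law $F_{t_j}(\mu)\in\mathcal M$, so its label equals $F_{t_j}(\mu)$ almost surely. Given the states up to $t_j$, the next state thus has the nonrandom law $F_{t_{j+1}}(\mu)$. The joint law is $\bigotimes_jF_{t_j}(\mu)$. For a general $x$, the identity $Q_{t_1}=PQ_{t_1}$ averages this product over $v\sim P(x)$, which gives Eq. (4). □

## B THE ONE-STEP VARIANCE ESTIMATES

We deduce Theorem 1 from Proposition 2. In both cases $Q$ is jointly continuous in $W_p$. The restriction maps bounded sets to bounded sets, and Eq. (3) keeps their images under $\phi_r$, $0\le r\le1$, in a bounded set. Consequently, for each bounded $B\subseteq X$,

$$\sup_{u\in B}W_p(Q_h(u),P(u))\le C_Bh^\alpha,\qquad 0<h\le1,\tag{11}$$

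with $\alpha=1$ in case (b). This implies Eq. (5).

It remains to prove Eq. (6). Fix a bounded set $B\subseteq S$ and a bounded Lipschitz $f$. For $u\in B$, let $(Y,Z)$ be a $W_p$-optimal coupling of $Q_h(u)$ and $P(u)$. Steps 1 and 2 of Appendix A did not use Eqs. (5) or (6). We may therefore use Eq. (8) and the fact that $Z\in[u]$ almost surely. All constants below are uniform in $u\in B$, $r\in[0,1]$, and $h\le1$.

### B.1 GLOBALLY HÖLDER DECODERS

The function $g=Q_rf$ is bounded and globally $\alpha$-Hölder, uniformly in $r$. Also $g(Z)=g(u)$ almost surely. With $q=\min(2\alpha,p)$,

$$\mathbb E\big(g(Y)-g(u)\big)^2\le C\,\mathbb E\big[1\wedge d(Y,Z)^{2\alpha}\big]\le C\,\mathbb E\,d(Y,Z)^q\le C'h^{\alpha q}.$$

The last step uses $q\le p$ and Eq. (11). The inequality $\alpha q>1$ is exactly the condition in (a), so Eq. (6) holds.

### B.2 DECODERS THAT ARE LIPSCHITZ ON BOUNDED SETS

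The difficulty is that $Y$ and $Z$ may lie far away, where the Lipschitz constants are uncontrolled. Put $q=\min(2,p)>1$ and

$$D(y)=\sup_{0\le r\le1}W_1(Q_r(y),Q_r(u)).$$

This function is constant on classes and vanishes on $[u]$. It is bounded and Lipschitz on each bounded set, uniformly in $u\in B$.

**Estimates inside a ball.** Fix $o\in X$. For $m\ge1$, let $\chi_m(y)=1\wedge(2-d(y,o)/m)_+$. This cutoff is $1/m$-Lipschitz. The first moments of $P(u)$, $u\in B$, are bounded. Hence there is $m_0\ge1$ with $P\chi_m\ge3/4$ on $B$ for all $m\ge m_0$.

On the event $\chi_m(Y)>0$, we have $D(Y)\le C_m(1\wedge d(Y,Z))$. Indeed, if $d(Y,Z)\le1$, both points lie within distance $2m+1$ of $o$, and $D(Z)=0$. Otherwise we use boundedness of $D$ on that ball. Equation (11) now gives

$$\mathbb E[\chi_m(Y)D(Y)]\le C_mh,\qquad\mathbb E[\chi_m(Y)D(Y)^2]\le C_mh^q.\tag{12}$$

**Classes with substantial mass in a fixed ball.** Let $A$ be the event $P\chi_{m_0}(Y)\ge1/2$. Then $\mathbf 1_A\le2P\chi_{m_0}(Y)$. Apply Eq. (8) with $\psi=D$ and with $\psi=D^2$, followed by Eq. (12) at $m=m_0$. We obtain

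$$\mathbb E[\mathbf 1_AD(Y)]\le Ch,\qquad\mathbb E[\mathbf 1_AD(Y)^2]\le Ch^q.\tag{13}$$

**The remaining classes.** On $A^c$, the values $P\chi_{m_0}(Y)$ and $P\chi_{m_0}(u)$ differ by at least $1/4$. Since $\chi_{m_0}$ is $1$-Lipschitz, $D(Y)\ge1/4$ there. The event $A$ depends only on the class of $Y$, so Eqs. (8) and (12) give

$$\mathbb E[\mathbf 1_{A^c}P\chi_m(Y)]=\mathbb E[\mathbf 1_{A^c}\chi_m(Y)]\le16C_mh^q.$$

Because $\mathbb E\,P\chi_m(Y)=Q_h\chi_m(u)$, we have the balance identity

$$\begin{aligned}P\chi_m(u)\Pr(A^c)={}&\big(P\chi_m(u)-Q_h\chi_m(u)\big)+\mathbb E\big[\mathbf 1_A\big(P\chi_m(Y)-P\chi_m(u)\big)\big]\\&+\mathbb E[\mathbf 1_{A^c}P\chi_m(Y)].\end{aligned}$$

The first term is at most $C_Bh/m$ by Eq. (11). The second is at most $\mathbb E[\mathbf 1_AD(Y)]/m\le Ch/m$. Thus, for $m\ge m_0$,

$$\tfrac34\Pr(A^c)\le\frac{(C_B+C)h}{m}+16C_mh^q,$$

where $C_B$ and $C$ do not depend on $m$. Divide by $h$, let $h\downarrow0$, and then let $m\to\infty$. This shows that $\Pr(A^c)=o(h)$, uniformly on $B$.

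Combining this with Eq. (13) yields

$$\mathbb E\big(Q_rf(Y)-Q_rf(u)\big)^2\le\mathrm{Lip}(f)^2\,\mathbb E[\mathbf 1_AD(Y)^2]+4\|f\|_\infty^2\Pr(A^c)=o(h).$$

This is Eq. (6), and Theorem 1 is proved. □

## C A SMOOTHER LIFT OF BROWNIAN MOTION

We prove Proposition 5. In this appendix, $|\cdot|$ is the maximum norm on $\mathbb R^3$, and $\mathrm{Len}(w;I)$ is the length of a path $w$ over an interval $I$. Write $\|a\|_{\mathbb T}$ for the distance from $a$ to $\mathbb Z$, and put $\mathbf e=(1,1,1)$. Define

$$\Gamma_a=\{x\in\mathbb R^3:\text{at least two coordinates of }x\text{ lie in }a+\mathbb Z\}.$$

The set $\Gamma_0$ is the union of the edges of the cubic lattice. Its translate $\Gamma_a=\Gamma_0+a\mathbf e$ depends only on $a$ modulo one. Any two pairs of indices in $\{1,2,3\}$ share an index, so

$$\operatorname{dist}(\Gamma_a,\Gamma_{a'})\ge\|a-a'\|_{\mathbb T}.\tag{14}$$

A point of $\Gamma_a$ thus records $a$ while remaining free to travel in all three directions. We use this property at every scale.

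**Step 1: following a path along the lattice.** Let $w:[0,\infty)\to\mathbb R^3$ be continuous with locally finite length. We construct a continuous path $\mathcal Tw$ in $\Gamma_0$ such that

$$|\mathcal Tw(t)-w(t)|\le3,\qquad\mathrm{Len}(\mathcal Tw;I)\le3\,\mathrm{Len}(w;I)\tag{15}$$

for all $t$ and $I$. The value $\mathcal Tw(t)$ will be a measurable function of $w|_{[0,t]}$.

Put $\ell(t)=\mathrm{Len}(w;[0,t])$. When $\ell$ first reaches the integer $j\ge0$, round each coordinate of $w$ down to obtain $z_j\in\mathbb Z^3$. Set $z_{-1}=z_0$. Then $|z_j-z_{j-1}|\le1$. Changing the coordinates in order joins $z_{j-1}$ to $z_j$ by at most three lattice edges, all within distance one of $z_j$.

While $\ell(t)\in[j,j+1)$, let $\mathcal Tw(t)$ be the point at fraction $\ell(t)-j$ along this route. The resulting path is a $3$-Lipschitz function of $\ell(t)$, which gives the length bound. The distance bound follows from $|\mathcal Tw(t)-z_j|\le1$ and $|z_j-w(t)|\le2$. Only past values of $w$ have been used.

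**Step 2: following Brownian motion at finite speed.** For $\delta>0$, we construct an adapted $C^1$ process $y$ with

$$|y(t)-\beta_t|\le\delta\quad\text{for all }t,\qquad\|\mathrm{Len}(y;[t,t+h])\|_{L^p}\le c_ph/\delta.\tag{16}$$

Let $V(z)=(1-z^2)^{-1}$ on $(-1,1)$, and consider the equation

$$dZ_t=d\beta_t-\delta^{-1}V'(Z_t/\delta)\,dt\qquad\text{on }(-\delta,\delta).$$

We use three standard facts about one-dimensional diffusions (see Karatzas and Shreve, 1991, Chapter 5). A smooth drift gives a unique strong solution until exit. There is no exit if the scale function is unbounded at both ends. In that case a finite speed measure, once normalized, is a stationary law.

Here the scale density is $e^{2V(z/\delta)}$, which is not integrable at either end. The speed density is proportional to $e^{-2V(z/\delta)}$. Start $Z$ in its stationary law, independently of $\beta$, and set $y=\beta-Z$. Then $y'(t)=\delta^{-1}V'(Z_t/\delta)$. Since $\int_{-1}^1|V'|^pe^{-2V}<\infty$ for every $p$, we have $\|y'(t)\|_{L^p}=c_p/\delta$, with $c_p$ independent of $t$ and $\delta$. Minkowski's inequality gives Eq. (16).

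**Step 3: the recursion over scales.** Because $1/2<\gamma<1$, we can choose an integer $N$ with

$$N^{2\gamma-1}\ge96,\qquad N^{2-2\gamma}\ge4.$$

For $k\ge0$, put $\varepsilon_k=N^{-2\gamma k}$. Let $y_k$ be the process from Step 2 with $\delta=N^{-k-1}/16$. Use the same $\beta$ for every $k$, and include all the initial values in the time-zero $\sigma$-field. Set $a_k=N^ky_k$, so that $|a_k(t)-N^k\beta_t|\le1/(16N)$.

Define continuous adapted paths by

$$x_0=0,\qquad x_{k+1}=\varepsilon_k\Big(\mathcal T\big(x_k/\varepsilon_k-a_k\mathbf e\big)+a_k\mathbf e\Big).$$

Step 1 gives $x_{k+1}(t)/\varepsilon_k\in\Gamma_{a_k(t)}$, together with

$$|x_{k+1}-x_k|\le3\varepsilon_k,\qquad\mathrm{Len}(x_{k+1};I)\le3\,\mathrm{Len}(x_k;I)+4\varepsilon_k\,\mathrm{Len}(a_k;I).\tag{17}$$

The paths therefore converge uniformly to a continuous adapted process $\xi$, with $|\xi-x_k|\le6\varepsilon_k$. In particular, $|\xi|\le6$. Since $6\varepsilon_{k+1}/\varepsilon_k=6N^{-2\gamma}\le1/(16N)$, we also have

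$$\operatorname{dist}\big(\xi_t/\varepsilon_k,\ \Gamma_{N^k\beta_t}\big)\le\frac1{8N}\qquad\text{for all }k,t.\tag{18}$$

**Step 4: recovering the Brownian motion.** Consider the compact set

$$E=\Big\{(x,\theta)\in[-6,6]^3\times\mathbb T:\ \operatorname{dist}(x/\varepsilon_k,\Gamma_{N^k\theta})\le\tfrac1{8N}\text{ for all }k\ge0\Big\}.$$

Take $(x,\theta),(x',\theta')\in E$ with $\Delta=\|\theta-\theta'\|_{\mathbb T}>0$. Let $k\ge0$ be the largest integer with $N^k\Delta\le1/2$. Then $\|N^k(\theta-\theta')\|_{\mathbb T}=N^k\Delta>1/(2N)$, and $\varepsilon_k\ge\Delta^{2\gamma}$. By Eq. (14),

$$|x-x'|\ge\varepsilon_k\Big(\frac1{2N}-\frac2{8N}\Big)\ge\frac{\Delta^{2\gamma}}{4N}.$$

Hence $E$ is the graph of a $1/(2\gamma)$-Hölder function $H$ on its compact projection $K\subseteq[-6,6]^3$. Equation (18) says that $\xi_t\in K$ and $H(\xi_t)=\beta_t\bmod1$.

**Step 5: the increments of the lift.** Put

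$$v_k=\sup_{t\ge0,\,h>0}h^{-1}\|\mathrm{Len}(x_k;[t,t+h])\|_{L^p},\qquad A_p=64Nc_p.$$

Equations (16) and (17) give $v_0=0$ and $v_{k+1}\le3v_k+A_pN^{(2-2\gamma)k}$. Since $N^{2-2\gamma}\ge4$, induction yields $v_k\le A_pN^{(2-2\gamma)k}$.

For $0<h\le1$, choose $k$ with $N^{-2k-2}<h\le N^{-2k}$. Then

$$\|\xi_{t+h}-\xi_t\|_{L^p}\le hv_k+12\varepsilon_k\le(A_p+12)\varepsilon_k\le(A_p+12)N^{2\gamma}h^\gamma.$$

For $h>1$, the bound follows from $|\xi|\le6$. □

## D A DIFFUSING CLASS AT THE CRITICAL EXPONENT

We prove Theorem 4. Apply Proposition 5 with $\gamma=1/\sqrt2$. For this value $1/(2\gamma)=\gamma$, so $H$ is $\gamma$-Hölder.

**Step 1: a stationary coupling.** We claim that there is a law $m$ on $K$ with the following property. For each $h>0$, there is a random triple $(\xi,\xi',\eta)$ such that $\xi$ and $\xi'$ both have law $m$, the variable $\eta\sim\mathcal N(0,h)$ is independent of $\xi$, and

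$$H(\xi')=H(\xi)+\eta\bmod1,\qquad\|\xi'-\xi\|_{L^p}\le C_ph^\gamma\quad(p<\infty).\tag{19}$$

We use Krylov–Bogolyubov averaging. The laws $m_n=n^{-1}\int_0^n\mathrm{Law}(\xi_t)\,dt$ converge along a subsequence to some $m$, because $K$ is compact. For fixed $h$, the laws

$$\frac1n\int_0^n\mathrm{Law}(\xi_t,\xi_{t+h},\beta_{t+h}-\beta_t)\,dt$$

are tight. Take a limit along a further subsequence.

By adaptedness, the first and third coordinates have joint law $m_n\otimes\mathcal N(0,h)$. The second marginal differs from $m_n$ by at most $2h/n$ in total variation. The identity in Eq. (19) defines a closed set, and $|x-x'|^p$ is bounded and continuous on $K\times K$. All the required properties therefore hold in the limit.

**Step 2: a Hölder family of emission laws.** For $\lambda=e^{-t}\in(0,1]$, let $\zeta_\lambda$ have law $\mathcal N(0,t)$ modulo one. Let $\zeta_0$ be uniform on $\mathbb T$. With $\xi\sim m$ independent of $\zeta_\lambda$, define a law on $K\times\mathbb T$ by

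$$J(\lambda,\theta)=\mathrm{Law}\big(\xi,\ \theta+\zeta_\lambda+H(\xi)\big).$$

We show that

$$W_p\big(J(\lambda,\theta),J(\lambda',\theta')\big)\le C_p\big(\|\theta-\theta'\|_{\mathbb T}+|\lambda-\lambda'|^\gamma\big).\tag{20}$$

Changing $\theta$ only rotates the second coordinate, so we may assume $\theta=\theta'$.

Suppose first that $\lambda=e^{-t}$ and $\lambda'=e^{-t-h}$ both lie in $[1/e,1]$. Take the triple from Step 1, independently of $\zeta_\lambda$. The points

$$\big(\xi',\ \theta+\zeta_\lambda+H(\xi')\big)\qquad\text{and}\qquad\big(\xi,\ \theta+\zeta_\lambda+\eta+H(\xi)\big)$$

have laws $J(\lambda,\theta)$ and $J(\lambda',\theta)$, respectively. Their second coordinates coincide by Eq. (19). The cost of this coupling is therefore at most $C_ph^\gamma$, and $h\le e|\lambda-\lambda'|$. A Brownian increment of size $\sqrt h$ has been absorbed by a displacement of size $h^\gamma$.

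For $\lambda\in[0,1/e]$, the density of $\zeta_\lambda$ is

$$1+2\sum_{n\ge1}\lambda^{2\pi^2n^2}\cos(2\pi nv).$$

It is at least $1/2$ and is Lipschitz in $\lambda$, uniformly in $v$. The quantile coupling on $[0,1)$ then gives $|\zeta_\lambda-\zeta_{\lambda'}|\le C|\lambda-\lambda'|$. Using the same $\xi$ proves Eq. (20) on this range. The triangle inequality through $\lambda=1/e$ covers the remaining pairs.

**Step 3: a decoder on the whole box.** The map

$$(x,v)\longmapsto\big(x_1,\ x_2,\ (7+x_3)\cos2\pi v,\ (7+x_3)\sin2\pi v\big)$$

is a bi-Lipschitz embedding of $K\times\mathbb T$ into $[-13,13]^4$. Identify $K\times\mathbb T$ with its image $\Sigma$, and put

$$\Theta(x,v)=v-H(x).$$

This function is $\gamma$-Hölder on $\Sigma$. Under $J(\lambda,\theta)$ it has the law of $\theta+\zeta_\lambda$.

A real $\gamma$-Hölder function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Apply this to the real and imaginary parts of $e^{2\pi i\Theta}$. For some $r_0>0$, the extension has modulus at least $1/2$ on $\Sigma'=\{z:\operatorname{dist}(z,\Sigma)\le r_0\}$. Normalizing its modulus extends $\Theta$ to a $\gamma$-Hölder map $\Sigma'\to\mathbb T$. Define

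$$\kappa(z)=\big(1-\operatorname{dist}(z,\Sigma)/r_0\big)_+,\qquad G(z,\lambda)=J\big(\lambda\kappa(z),\Theta(z)\big)\otimes\delta_1.$$

Outside $\Sigma'$ we have $\kappa=0$. Since $J(0,\theta)$ does not depend on $\theta$, any value of $\Theta$ may be used there.

The function $\lambda\kappa(z)$ is Lipschitz. For two inputs with $z,z'\in\Sigma'$, Eq. (20) thus gives a $\gamma$-Hölder bound for $G$. If either point lies outside $\Sigma'$, choose the two angles equal and apply Eq. (20) again. This proves part 1.

**Step 4: composition and the class process.** The transition is

$$Q_t(z,\lambda)=J\big(e^{-t}\lambda\kappa(z),\Theta(z)\big)\otimes\delta_1.$$

Every output lies in $\Sigma\times\{1\}$, where this reduces to $Q_t(z,1)=J(e^{-t},\Theta(z))\otimes\delta_1$. The sum of independent copies of $\zeta_\lambda$ and $\zeta_{\lambda'}$ has the law of $\zeta_{\lambda\lambda'}$. Hence, for every starting state,

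$$Q_sQ_t(z,\lambda)=\mathbb E\,J\big(e^{-t},\ \Theta(z)+\zeta_{e^{-s}\lambda\kappa(z)}\big)\otimes\delta_1=Q_{s+t}(z,\lambda).$$

This proves part 2.

Finally, $S\subseteq\Sigma\times\{1\}$. For $u=(z,1)\in S$, write $\Theta(u)=\Theta(z)$. The label $P(u)=J(1,\Theta(u))\otimes\delta_1$ depends only on $\Theta(u)$ and is carried by the corresponding level set. The classes are therefore exactly these level sets. Given the rollout up to time $s$, the variable $\Theta(U_{s+t})$ has law $\mathcal N(\Theta(U_s),t)$ modulo one. This proves part 3. □

## E A CHANGE OF CLASS THROUGH INFINITY

We prove Proposition 6. The label waits for an exponential time and then drifts away, as in the textbook example of a Markov process that is not strong Markov. We place its departure at spatial infinity.

**The model.** Let $L=[0,\infty)\times\{0\}$, and let $\mu$ be the unit exponential law on this ray. Define

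$$g(s)=\big(\log(1+\log(1/s)),\ e^{-1/s}\big)\quad(0<s\le1),\qquad g(s)=g(1)\quad(s>1).$$

Then $|g'(s)|\le2/s$ for $s\ne1$. The curve leaves every bounded set as $s\downarrow0$, so $X=L\cup g((0,1])$ is closed. For $t\ge0$, put

$$Q_t(g(s))=\delta_{g(s+t)},\qquad Q_t(x)=\pi_t:=e^{-t}\mu+\int_0^te^{s-t}\delta_{g(s)}\,ds\quad(x\in L).$$

Direct substitution gives $\pi_tQ_h=\pi_{t+h}$, so these kernels compose exactly. They have the form (1) with

$$C=X\times[0,\infty),\qquad Rx=(x,0),\qquad\phi_t(x,r)=(x,r+t),\qquad G(x,r)=Q_r(x).$$

The maps $R$ and $\phi_t$ preserve distances, and the flow has unit speed. Here $S=X$, and $\mathcal M$ consists of $\mu$ and the point masses on the curve. Thus $\pi_t\notin\mathcal M$ for $t>0$.

**Reduction to a bound in time.** Within a bounded subset of $X$, the curve parameter is bounded away from zero. That part of the curve has positive distance from $L$, and its parameter $s\in(0,1]$ is a Lipschitz function of the point. So $G$ is Lipschitz over it. Over $L$, the law $G(x,r)$ does not depend on $x$. All moments of $G$ are bounded on bounded sets, which handles pairs with one point in each part.

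It therefore suffices to prove, for each $T<\infty$ and $\alpha<1$,

$$W_p(\pi_t,\pi_{t+h})\le Ch^\alpha\qquad(0\le t\le T,\ h\text{ sufficiently small}).\tag{21}$$

**Mass away from the ray.** Let $h\le1/e$ and $s_0=1/(2\log(1/h))$, so that $h\le s_0\le1/2$. Move the part of $\pi_t$ with parameter $s\in(s_0,t]$ from $g(s)$ to $g(s+h)$. Its image is exactly the part of $\pi_{t+h}$ with parameter in $(s_0+h,t+h]$. Each point moves at most $2h/s_0=4h\log(1/h)$.

**Mass near the ray.** Put $s_1=\min(t,s_0)$. The remaining parts of the two laws both have mass $e^{s_1-t}$. Their curve parameters are at most $2s_0$, so projecting them onto $L$ moves each point at most $e^{-1/(2s_0)}=h$.

The first coordinate of $g(s)$ exceeds $x\ge0$ exactly when $s<\omega(x):=\exp(1-e^x)$. The projected measures therefore have tail functions

$$T_0(x)=e^{-t}\big(e^{-x}+e^{\omega(x)\wedge s_1}-1\big),\qquad T_1(x)=e^{-t-h}\big(e^{-x}+e^{\omega(x)\wedge(s_1+h)}-1\big).$$

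Since $h\wedge\omega\le h^\alpha\omega^{1-\alpha}$ and $\omega$ decays faster than every exponential,

$$|T_0(x)-T_1(x)|\le h\big(e^{-x}+e\,\omega(x)\big)+e\,\big(h\wedge\omega(x)\big)\le C_\alpha h^\alpha e^{-x}.$$

Both projected measures have densities at least $e^{-T-1}e^{-x}$. Couple them by matching equal values of their tails. If $x<x'$ are matched, in either order, then

$$e^{-T-1}\big(e^{-x}-e^{-x'}\big)\le|T_0(x)-T_1(x)|\le C_\alpha h^\alpha e^{-x}.$$

Hence $x'-x\le Ch^\alpha$ for small $h$. Every displacement in the combined coupling is $O(h^\alpha)$, which proves Eq. (21) for all $p$. □
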